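\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\Range}{\mathbf{Range}}
\newcommand{\bc}{\operatorname{bcirc}}
\newcommand{\uf}{\operatorname{unfold}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\begin{frontmatter}
\title{A short convergence proof for tensor sketch-and-project methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tang, Yu, Zhang and Li proved that the sketch-and-project method for t-product
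linear systems converges linearly in mean square. We give a shorter proof of
their theorem, with the same rate and no added hypothesis. The squared error is
a quadratic form in a palindromic product of random projectors, and the middle
factor of this product can be averaged out directly. The same step gives their
Fourier domain theorem and their theorem on the first improved strategy, each
with a separate rate for every frequency. It also proves the convergence of
their second improved strategy, which they left open.
\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper concerns randomized solvers for a consistent system
\begin{equation}\label{sys}
\cA*\cX=\cB,
\end{equation}
in which $\cA\in\mathbb{R}^{m\times n\times l}$ and
$\cB\in\mathbb{R}^{m\times p\times l}$ are given,
$\cX\in\mathbb{R}^{n\times p\times l}$ is unknown, and $*$ is the t-product of
Kilmer and Martin \cite{KM}.

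For matrix systems, Strohmer and Vershynin \cite{SV} proved the linear
convergence of the randomized Kaczmarz method, and Gower and Richt\'arik
\cite{GR} generalized it to arbitrary sketches and weighted norms. Ma and
Molitor \cite{MM} carried the first result over to (\ref{sys}). Tang, Yu, Zhang
and Li \cite{TYZL} did so for the second, obtaining the tensor
sketch-and-project (TSP) method, and a two-sided version followed in \cite{TZL}.
The main convergence result for the TSP method is \cite[Theorem 3.1]{TYZL}. (We
quote numbered results from arXiv versions.) Its proof, like the one in
\cite{MM}, follows the iterates. It splits the error by a Pythagorean identity,
conditions on the current iterate, bounds the expected decrease column by
column, and then removes the conditioning.

We replace these four steps by one. After $t$ iterations the squared error is a
quadratic form whose matrix is
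\[
P_1\cdots P_{t-1}P_tP_{t-1}\cdots P_1,
\]
where the $P_j$ are independent orthogonal projectors. The middle factor occurs
only once, so it can be replaced by its mean and then bounded by a scalar. What
is left is the same product for $t-1$.

Studying the random product instead of the iterates is an idea from the matrix
literature. Recht and R\'e \cite{RR} considered such mirrored products in
connection with the Kaczmarz method. Agaskar, Wang and Lu \cite{AWL,WAL} computed
the exact mean square error by a Kronecker lifting and recovered the usual bound
from it. Huang et al.\ \cite[Section 7]{HNTW} estimated products of random
contractions, and Derezi\'nski and Dong \cite{DD} bounded a closely related
matrix recursion in the semidefinite order. We therefore claim no novelty for
the projector inequality (\ref{key}) itself. Our point is that it takes one line
and that the nonadaptive theory needs almost nothing else. It yields Theorems
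3.1, 3.2, 4.1 and 5.1 of \cite{TYZL}, which have four separate proofs there, and
also the guarantee for the TSP-II method that is missing from that paper.

Section \ref{sec:pre} fixes the notation, and Section \ref{sec:tsp} proves the
main theorem. Sections \ref{sec:fourier} and \ref{sec:two}, which the main proof
does not use, treat the Fourier domain and the two improved strategies. Section
\ref{sec:con} concludes.

\section{Notation and preliminaries}\label{sec:pre}

Following \cite{KBHH}, we call a real $m\times n\times l$ tensor a tubal matrix
and write $\mathbb{K}^{m\times n}_l$ for the set of them. The frontal slices of
$\cM$ are $\cM_{(1)},\dots,\cM_{(l)}$. Stacking them vertically gives
$\uf(\cM)$, and $\bc(\cM)$ is the block circulant matrix with first block column
$\uf(\cM)$.

\begin{definition}[t-product and transpose \cite{KM}]\rm
The tubal matrices $\cM*\cN$ and $\cM^T$ are determined by
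\[
\uf(\cM*\cN)=\bc(\cM)\uf(\cN),\qquad \bc(\cM^T)=\bc(\cM)^T .
\]
\end{definition}

A product of block circulant matrices is block circulant, so comparing first
block columns gives $\bc(\cM*\cN)=\bc(\cM)\bc(\cN)$. The Moore--Penrose inverse
of a symmetric matrix is a real polynomial in that matrix, and so is any real
power of a positive definite one. These operations thus preserve symmetry and
block circulant structure. The tubal matrices $\cM^{\dag}$, $\cM^{-1}$ and
$\cM^{-1/2}$ below are obtained by applying them to $\bc(\cM)$.

\begin{definition}[weighted norm \cite{TYZL}]\rm
A tubal matrix $\cQ\in\mathbb{K}^{n\times n}_l$ is T-symmetric T-positive
definite when $\bc(\cQ)$ is symmetric positive definite. For such $\cQ$ and a
real or complex $n\times p\times l$ tensor $\cM$, put
\[
\|\cM\|_{F(\cQ)}^2=\Tr\bigl(\uf(\cM)^H\bc(\cQ)\uf(\cM)\bigr).
\]
\end{definition}

For Hermitian matrices, $M\preceq N$ means that $N-M$ is positive semidefinite.
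This order is preserved by congruences $M\mapsto U^HMU$, by expectations and by
the trace. Sketches are always independent of the initial iterate. We only
average orthogonal projectors and their products, which are bounded, so no
moment condition is needed.

\section{TSP method and its convergence}\label{sec:tsp}

Algorithm \ref{alg} recalls the method of \cite{TYZL}.

\begin{algorithm}[htbp]
\caption{TSP method \cite{TYZL}}\label{alg}
\textbf{Input:} $\cA$, $\cB$ and $\cX^0\in\mathbb{K}^{n\times p}_l$

\textbf{Parameters:} a distribution $\mathfrak{D}$ on
$\mathbb{K}^{m\times\tau}_l$ and a T-symmetric T-positive definite $\cQ$

\textbf{for} $t=1,2,\dots$

\quad Draw $\cS\sim\mathfrak{D}$ independently of the past

\quad $\cG=\cS*(\cS^T*\cA*\cQ^{-1}*\cA^T*\cS)^{\dag}*\cS^T$

\quad $\cX^{t}=\cX^{t-1}-\cQ^{-1}*\cA^T*\cG*(\cA*\cX^{t-1}-\cB)$

\textbf{end for}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 3.1]{TYZL}}]\label{main}
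Let $\cX^\star$ solve (\ref{sys}), and set
\[
\cZ=\cQ^{-\frac12}*\cA^T*\cG*\cA*\cQ^{-\frac12},\qquad
\rho=1-\lambda_{\min}(\E[\bc(\cZ)]).
\]
For every $t\ge0$, the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{bound}
\E\left[\|\cX^t-\cX^\star\|_{F(\cQ)}^2\mid\cX^0\right]
\le\rho^t\,\|\cX^0-\cX^\star\|_{F(\cQ)}^2 .
\end{equation}
\end{theorem}

\noindent\emph{Proof:}
Let $A,Q,S$ be the block circulant matrices of $\cA,\cQ,\cS$. With
$C=Q^{-1/2}A^TS$ and $N=(C^TC)^{\dag}$, put
\[
P=I-\bc(\cZ)=I-CNC^T .
\]
Since $N^T=N$ and $NC^TCN=N$, we have $P^T=P=P^2$. Hence
$0\preceq\E[P]\preceq\rho I$.

Let $P_t$ be the copy of $P$ drawn in iteration $t$, and let
$U_t=Q^{1/2}\uf(\cX^t-\cX^\star)$. As $\cB=\cA*\cX^\star$, the update reads
$U_t=P_tU_{t-1}$. Therefore
\begin{equation}\label{form}
\|\cX^t-\cX^\star\|_{F(\cQ)}^2=\Tr(U_0^T\Pi_tU_0),\qquad
\Pi_t=P_1\cdots P_{t-1}P_tP_{t-1}\cdots P_1,
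\end{equation}
with $\Pi_0=I$. The factor $P_t$ occurs once and is independent of the others, so
\begin{equation}\label{key}
\E[\Pi_t]=\E\bigl[P_1\cdots P_{t-1}\,\E[P]\,P_{t-1}\cdots P_1\bigr]
\preceq\rho\,\E[\Pi_{t-1}]\preceq\cdots\preceq\rho^tI .
\end{equation}
Averaging (\ref{form}) over the sketches now gives (\ref{bound}). \hfill$\square$

\begin{remark}\rm
In \cite{TYZL}, $\E[\cZ]$ is assumed to be T-symmetric T-positive definite. This
says exactly that $\rho<1$, and it is not needed for (\ref{bound}).
\end{remark}

\begin{remark}\rm
The recursion for $U_t$ is the one in \cite{TYZL}, and the check that $P^2=P$ is
the one in \cite[Lemma 2.2]{GR}. As in all proofs since \cite{SV}, the bound
comes from idempotence and independence. The saving lies in what follows the
recursion. There is no Pythagorean splitting, no estimate of the decrease in one
step, no conditioning on intermediate iterates and no sum over columns. Indeed
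$\cB$, $\cX^0$ and $p$ do not occur in (\ref{key}). One could also apply
\cite[Theorem 4.6]{GR} to each column of $\uf(\cX^t)$, but that only moves the
conditional one-step estimate into the cited theorem.
\end{remark}

\begin{remark}\rm
Every $P_t$ maps $L=\Range(Q^{-1/2}A^T)$ into itself. If the columns of $U_0$
lie in $L$, we may read (\ref{key}) on $L$ and take $\lambda_{\min}$ of the
restriction to $L$. For finitely supported $\mathfrak{D}$, this is the bound for
the nonadaptive method in \cite[Theorem 3.2]{TYZL}, whose proof uses the same
condition on the initial error.
\end{remark}

\begin{remark}\rm
Adaptive sampling makes the $P_t$ dependent, and we do not treat it. We note,
however, that the max-distance bound of \cite[Theorem 3.3]{TYZL} can fail when
$p>1$. Take $l=1$, $n=p=2$, $m=3$, $\cQ=\cX^0=I$ and $\cB=0$. Let the rows of $A$
be $a_j^T=(\cos\frac{j\pi}{3},\sin\frac{j\pi}{3})$, $j=0,1,2$, and let each sketch
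select one row. The factor stated there is
$1-\min_{\|v\|_2=1}\max_j(a_j^Tv)^2=1-\cos^2\frac{\pi}{6}=\frac14$. Yet every row
gives $\|\cX^1\|_F^2=\|I-a_ja_j^T\|_F^2=1=\frac12\|\cX^0\|_F^2$.
\end{remark}

\section{The Fourier version}\label{sec:fourier}

Write $\widehat M_k$ for the $k$-th frontal slice of $\mathrm{fft}(\cM,[\,],3)$,
and $F_l$ for the unitary Fourier matrix. We use the standard identities
\cite{KM}
\begin{gather*}
(F_l\otimes I)\bc(\cM)(F_l^H\otimes I)
 =\operatorname{diag}(\widehat M_1,\dots,\widehat M_l),\\
(F_l\otimes I)\uf(\cM)=l^{-1/2}\uf(\mathrm{fft}(\cM,[\,],3)).
\end{gather*}
They split (\ref{sys}) into the subsystems
$\widehat A_k\widehat X_k=\widehat B_k$ and give
\begin{equation}\label{parseval}
\|\cM\|_{F(\cQ)}^2=\frac1l\sum_{k=1}^l\|\widehat Q_k^{1/2}\widehat M_k\|_F^2 .
\end{equation}
A step on the $k$-th subsystem with a complex sketching matrix $V$ is
\begin{equation}\label{step}
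\widehat X_k^{t}=\widehat X_k^{t-1}-\widehat Q_k^{-1}\widehat A_k^HV
\bigl(V^H\widehat A_k\widehat Q_k^{-1}\widehat A_k^HV\bigr)^{\dag}
V^H\bigl(\widehat A_k\widehat X_k^{t-1}-\widehat B_k\bigr).
\end{equation}
With $C=\widehat Q_k^{-1/2}\widehat A_k^HV$, let $Z_k(V)=C(C^HC)^{\dag}C^H$ be the
orthogonal projector onto $\Range(C)$. Fix a real solution $\cX^\star$ of
(\ref{sys}), and for random $V$ put
\[
r_k(V)=1-\lambda_{\min}(\E[Z_k(V)])\in[0,1],\qquad
\varepsilon_k=\frac1l\|\widehat Q_k^{1/2}(\widehat X_k^0-\widehat X_k^\star)\|_F^2 .
\]
By (\ref{parseval}), the $\varepsilon_k$ add up to
$\|\cX^0-\cX^\star\|_{F(\cQ)}^2$.

\begin{theorem}\label{fourier}
Suppose that each iteration draws an independent copy of a random tuple
$(V_1,\dots,V_l)$ and applies (\ref{step}) with $V=V_k$ for every $k$. Let
$\cX^t$ be the possibly complex tensor with Fourier slices $\widehat X_k^t$. Then
\[
\E\left[\|\cX^t-\cX^\star\|_{F(\cQ)}^2\mid\cX^0\right]
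\le\sum_{k=1}^l r_k(V_k)^t\,\varepsilon_k .
\]
\end{theorem}

\noindent\emph{Proof:}
The step (\ref{step}) multiplies
$\widehat Q_k^{1/2}(\widehat X_k^{t-1}-\widehat X_k^\star)$ by the Hermitian
projector $P=I-Z_k(V_k)$, and $\E[P]\preceq r_k(V_k)I$. Line (\ref{key}) holds
unchanged for Hermitian projectors. So, for $\cM=\cX^t-\cX^\star$, the $k$-th term
on the right of (\ref{parseval}) has mean at most $r_k(V_k)^t\varepsilon_k$.
\hfill$\square$

\begin{remark}\rm
The choice $V_k=\widehat S_k$ is the Fourier implementation of Algorithm
\ref{alg}, and then $Z_k(V_k)=\widehat Z_k$. Replacing each rate by the largest
one gives \cite[Theorem 4.1]{TYZL}.
\end{remark}

\section{The two improved strategies}\label{sec:two}

Now let each subsystem have its own random sketch
$S_k\in\mathbb{C}^{m\times\tau}$, the tuples $(S_1,\dots,S_l)$ being independent
and identically distributed over the iterations. This idea, which \cite{TYZL}
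attributes to \cite{MM}, can produce complex iterates from real data. Two
remedies are proposed in \cite[Section 5]{TYZL}.

The TSP-I method forms the tensors $\widetilde{\cA}$ and $\widetilde{\cB}$ with
Fourier slices $S_k^H\widehat A_k$ and $S_k^H\widehat B_k$, and then the real
tensors
\[
\cA_{\cS}=\begin{bmatrix}\operatorname{Re}\widetilde{\cA}\\
\operatorname{Im}\widetilde{\cA}\end{bmatrix},\qquad
\cB_{\cS}=\begin{bmatrix}\operatorname{Re}\widetilde{\cB}\\
\operatorname{Im}\widetilde{\cB}\end{bmatrix}.
\]
It performs (\ref{step}) with their $k$-th Fourier slices in place of
$V^H\widehat A_k$ and $V^H\widehat B_k$. The TSP-II method performs (\ref{step})
with $V=S_k$ and returns $\operatorname{Re}\cX^t$.

Put $\rho_k=r_k(S_k)$, and let $k'\in\{1,\dots,l\}$ be given by
$k'\equiv2-k\pmod l$. The $k$-th Fourier slice of the conjugate tensor
$\overline{\cM}$ is $\overline{\widehat M_{k'}}$. In particular,
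$\overline{\widehat M_{k'}}=\widehat M_k$ for real $\cM$.

\begin{theorem}\label{one}
Let $\sigma_k=\rho_k\rho_{k'}$ if $k\ne k'$ and $S_k,S_{k'}$ are independent, and
let $\sigma_k=\rho_k$ otherwise. The iterates of the TSP-I method satisfy
\[
\E\left[\|\cX^t-\cX^\star\|_{F(\cQ)}^2\mid\cX^0\right]
\le\sum_{k=1}^l\sigma_k^t\varepsilon_k
\le\Bigl(\max_k\rho_k\Bigr)^t\|\cX^0-\cX^\star\|_{F(\cQ)}^2 .
\]
\end{theorem}

\noindent\emph{Proof:}
Since $\cA$ is real, the conjugate of $\widetilde{\cA}$ has Fourier slices
$(\overline{S_{k'}})^H\widehat A_k$, and likewise for $\widetilde{\cB}$. The
Fourier slices of $\cA_{\cS}$ and $\cB_{\cS}$ are therefore $V_k^H\widehat A_k$
and $V_k^H\widehat B_k$, where
\[
V_k=\tfrac12\bigl[\,S_k+\overline{S_{k'}},\ \ \mathrm{i}(S_k-\overline{S_{k'}})\,\bigr].
\]
By Theorem \ref{fourier}, it suffices to show that $R=I-Z_k(V_k)$ satisfies
$\E[R]\preceq\sigma_kI$. Put
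\[
P=I-Z_k(S_k),\qquad P'=I-Z_k(\overline{S_{k'}})=\overline{I-Z_{k'}(S_{k'})},
\]
so that $\E[P]\preceq\rho_kI$ and $\E[P']\preceq\rho_{k'}I$. Because
$\Range(V_k)=\Range([S_k,\overline{S_{k'}}])$, the matrix $R$ is the orthogonal
projector onto $\Range(P)\cap\Range(P')$. Hence
\[
R=PRP\preceq PP'P\preceq P,
\]
which gives $\E[R]\preceq\rho_kI$. In the independent case we average the middle
factor as in (\ref{key}) and obtain
$\E[R]\preceq\E\bigl[P\,\E[P']\,P\bigr]\preceq\rho_k\rho_{k'}I$.
\hfill$\square$

\begin{remark}\rm
The outer bound in Theorem \ref{one} is \cite[Theorem 5.1]{TYZL}. The proof there
passes from a comparison of ranks to a semidefinite inequality between
projectors. That step requires an inclusion of ranges, which is made explicit
above. The inner bound shows that, with independent sketches, one TSP-I step
earns the factors of two ordinary steps at every frequency with $k\ne k'$.
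\end{remark}

The next result supplies the guarantee left open in \cite{TYZL}.

\begin{theorem}\label{two}
The output of the TSP-II method after $t$ iterations satisfies
\[
\E\left[\|\operatorname{Re}\cX^t-\cX^\star\|_{F(\cQ)}^2\mid\cX^0\right]
\le\sum_{k=1}^l\rho_k^t\varepsilon_k
\le\Bigl(\max_k\rho_k\Bigr)^t\|\cX^0-\cX^\star\|_{F(\cQ)}^2 .
\]
In particular, it converges linearly in mean square if every $\E[Z_k(S_k)]$ is
positive definite.
\end{theorem}

\noindent\emph{Proof:}
As $\bc(\cQ)$ is real symmetric and $\cX^\star$ is real,
\[
\|\cX^t-\cX^\star\|_{F(\cQ)}^2
=\|\operatorname{Re}\cX^t-\cX^\star\|_{F(\cQ)}^2
+\|\operatorname{Im}\cX^t\|_{F(\cQ)}^2 .
\]
Drop the last term and apply Theorem \ref{fourier} with $V_k=S_k$.
\hfill$\square$

\section{Conclusion}\label{sec:con}

The convergence theorem for the TSP method follows from averaging the middle
factor of a palindromic product of projectors. Since this step involves neither
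the iterates nor the tensor structure, it applies as it stands to each Fourier
subsystem. This sharpens the bounds of \cite{TYZL} for the Fourier version and
the TSP-I method, and it establishes the convergence of the TSP-II method.

\begin{thebibliography}{99}

\bibitem{KM} M.~E. Kilmer, C.~D. Martin, Factorization strategies for
third-order tensors, Linear Algebra Appl. 435 (2011) 641--658.

\bibitem{SV} T.~Strohmer, R.~Vershynin, A randomized Kaczmarz algorithm with
exponential convergence, J. Fourier Anal. Appl. 15 (2009) 262--278.

\bibitem{GR} R.~M. Gower, P.~Richt\'arik, Randomized iterative methods for linear
systems, SIAM J. Matrix Anal. Appl. 36 (2015) 1660--1690; arXiv:1506.03296.

\bibitem{MM} A.~Ma, D.~Molitor, Randomized Kaczmarz for tensor linear systems,
arXiv:2006.01246 (2020).

\bibitem{TYZL} L.~Tang, Y.~Yu, Y.~Zhang, H.~Li, Sketch-and-project methods for
tensor linear systems, arXiv:2201.00667 (2022).

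\bibitem{TZL} L.~Tang, Y.~Zhang, H.~Li, On sketch-and-project methods for solving
tensor equations, arXiv:2210.08241 (2022).

\bibitem{RR} B.~Recht, C.~R\'e, Toward a noncommutative arithmetic-geometric mean
inequality: conjectures, case-studies, and consequences, in: Conference on
Learning Theory, 2012.

\bibitem{AWL} A.~Agaskar, C.~Wang, Y.~M. Lu, Randomized Kaczmarz algorithms: exact
MSE analysis and optimal sampling probabilities, in: IEEE Global Conference on
Signal and Information Processing, 2014.

\bibitem{WAL} C.~Wang, A.~Agaskar, Y.~M. Lu, Randomized Kaczmarz algorithm for
inconsistent linear systems: an exact MSE analysis, arXiv:1502.00190 (2015).

\bibitem{HNTW} D.~Huang, J.~Niles-Weed, J.~A. Tropp, R.~Ward, Matrix concentration
for products, arXiv:2003.05437 (2020).

\bibitem{DD} M.~Derezi\'nski, X.~Dong, Last-iterate convergence of randomized
Kaczmarz and SGD with greedy step size, arXiv:2604.09909 (2026).

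\bibitem{KBHH} M.~E. Kilmer, K.~Braman, N.~Hao, R.~C. Hoover, Third-order tensors
as operators on matrices: a theoretical and computational framework with
applications in imaging, SIAM J. Matrix Anal. Appl. 34 (2013) 148--172.

\end{thebibliography}

\end{document}
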